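# Whitening on the Training Set Leaves Little Beyond Ridgeless Regression, and Holds XOR at Chance from $d^{2/3}$ to $d$ Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Whitening $n\le d$ points in dimension $d$ is known to destroy generalization when the transform is computed from training and test inputs together. In practice it is computed from the training inputs alone, and a model can then still interpolate between training examples. We determine what this interpolation is worth. Our results cover every model with a dense, isotropically initialized first layer, on data made of a low-dimensional signal and a Gaussian background with arbitrary covariance. When $d^{2/3}\ll n\le d$, every such model can be simulated from the outputs of ridgeless linear regression and two scalars that do not involve the labels. The exponent $2/3$ is sharp. For parities of $\ell$ principal components we find the exact limit of the best possible test error. For $\ell\ge2$ it is at chance, for every covariance, once $n\gg d^{\ell/(2\ell-1)}$. Below this threshold there is an example in which a two-layer network reaches vanishing error, so more data can take the best model from perfect accuracy to chance. In infinite dimension, no train-whitened model learns XOR consistently on any Gaussian distribution.

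## 1. Introduction

Whitening is a linear map that gives a dataset the same second moment in every direction it spans. Wadia et al. (2021) showed that it can cost a model its ability to generalize. A network with a dense, isotropically initialized first layer, trained by gradient descent, sees its inputs only through their Gram matrix. If at most $d$ training and test points are whitened together, that matrix is the identity and test accuracy is at chance.

Normally the transform is computed from the $n$ training points alone. For this case, called *train-whitening*, Wadia et al. observed that test activations are interpolated from training activations. They predicted that some generalization survives, though much less than without whitening. They supported this with experiments but gave no bound on the test error. We find how far their impossibility result extends to train-whitening with $n\le d$, and we construct examples that show where it stops.

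### 1.1. Train-Whitening Leaves Little Beyond Ridgeless Regression

A train-whitened model receives one interpolation weight for each training example. Ridgeless regression sums these weights within each class. A deep model could hope to do better by using the individual weights. We prove that for $n\gg d^{2/3}$ it cannot: the weights can be randomly scrambled, keeping only their class sums and norm, with no asymptotic effect on any model.

The argument has two steps. A rotation symmetry among the *samples* shows that the direction of the weight vector depends on the test signal through finitely many numbers. A local limit theorem then shows that these numbers affect only the class sums.

Earlier lower bounds rotate the *features* (Ng, 2004; Warmuth et al., 2021; Li et al., 2021). They already apply to the unwhitened network, so they do not isolate the effect of train-whitening. Amari et al. (2021) compare preconditioners in regression, and Yoshida and Nitanda (2025) extend the Gram matrix theorem to preconditioned updates. To our knowledge, no earlier work determines the best error attainable from train-whitened data with $n\le d$.

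### 1.2. More Data Can Drive Every Model to Chance

The failures of ridgeless regression are well studied. Its risk peaks at $n=d$ (Hastie et al., 2022; Holzmüller, 2021), and rescaling its output does not remove the peak (Dicker, 2011). Every linear interpolator pays for fitting noise (Muthukumar et al., 2020). For power-law spectra this price does not vanish as $n$ grows (Bartlett et al., 2020; Mallinar et al., 2022; Cheng and Montanari, 2024). These results concern particular linear estimators, and regularization can often avoid the failures (Nakkiran et al., 2021).

After train-whitening the failures become information theoretic. They bind every model in the class, however it is regularized, even with noiseless labels. If the covariance eigenvalues are $j^{-2}$ and the label is the sign of the top principal component, the best error tends to $20.6\%$. For the XOR of the top two components it tends to $50\%$. Without whitening, a two-layer network learns either task in one gradient step.

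## 2. Data Dependence of Train-Whitened Predictions

Let $X\in\mathbb R^{d\times n}$ hold linearly independent training inputs with labels $y_1,\dots,y_n$, and let $(x,y)$ be a test example. Put $F=XX^\top$, let $^+$ denote the pseudoinverse, and write

$$x=Xc+e,\qquad c=X^+x,\qquad X^\top e=0. \tag{1}$$

We call $c\in\mathbb R^n$ the *interpolation weights*. The class sums $\sum_{i:y_i=a}c_i$ are the outputs at $x$ of ridgeless regression, that is, of the minimum-norm linear fit to the one-hot labels.

### 2.1. Predictions Depend on the Inputs Only Through the Weights and the Residual Norm

We consider the transforms $M=U[(F^+)^{1/2}+\kappa(I-XX^+)]$, with $U$ orthogonal and $\kappa$ a constant. These include PCA and ZCA whitening, with the directions outside the training span either dropped or kept. They satisfy

$$(MX)^\top MX=I,\qquad (MX)^\top Mx=c,\qquad |Mx|^2=|c|^2+\kappa^2|e|^2. \tag{2}$$

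Theorem 2.2.1 of Wadia et al. (2021) concerns models $f_0(Wx)$, where $f_0$ is any trainable map, $W$ has a rotation-invariant initial distribution, and training is by gradient descent or SGD. It states that the law of a test prediction depends on the inputs only through the Gram matrix of the training and test inputs. By (2), every such model trained on $MX$ falls under the following definition.

**Definition 2.1.1.** A *train-whitened predictor* is a randomized measurable function of $c$, $|e|$ and the training labels. It may be chosen with full knowledge of the data distribution.

The definition also covers a second order method on unwhitened data. Start from $W=0$, multiply each first-layer gradient on the right by $F^+$, and train the other layers by gradient descent. By induction $W=BX^+$, where $B$ does not depend on the inputs. Hence $Wx=Bc$.

### 2.2. The Direction of the Weights Depends on the Test Signal Through Finitely Many Numbers

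We study inputs of the form

$$x=Az+\xi .$$

The label $y$ takes finitely many values $a$, with probabilities $\pi_a>0$. Given $y=a$, the *signal* $z\in\mathbb R^k$ has a density $p_a(z)\le Ce^{-|z|^2/C}$. We normalize so that $\mathbb E zz^\top=I$. The *background* $\xi$ is a centered Gaussian vector independent of $(z,y)$.

This model includes Gaussian inputs with any covariance and any labeling, noisy or not, that depends on $k$ linear measurements. It also includes problems with a margin.

The training labels are fixed, with exactly $\pi_an$ examples in class $a$. The inputs are independent given the labels. As $n\to\infty$, we hold $k$, $\pi_a$ and $p_a$ fixed. The dimension $d\ge n$, the matrix $A$ and the covariance of $\xi$ may vary arbitrarily. We require only that $\Sigma=\mathbb Exx^\top$ be nonsingular, and we allow $d=\infty$ when $\Sigma$ has finite trace. We write $a\ll b$ for $a/b\to0$.

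Let $Z=(z_1,\dots,z_n)$ hold the training signals, and set

$$\hat c=\frac{c}{|c|},\qquad \hat z=Zc,\qquad u=Z\hat c,\qquad S=ZZ^\top,\qquad \bar S=\frac{S-nI}{\sqrt n}.$$

Define a law $Q_{u,S}$ on unit vectors as follows. Draw $Z$ from its conditional law given $S$. Then draw a uniform unit vector among those that $Z$ maps to $u$. This law does not involve $d$, $A$ or the background.

**Lemma 2.2.1.** *Let $J=(u,|c|,|e|,z,y)$. Given $(S,J)$, the vector $\hat c$ has law $Q_{u,S}$. The conditional law of $(u,|c|,|e|)$ given $(S,z)$ does not depend on the densities $p_a$.*

*Proof.* Let $\Xi$ hold the training backgrounds, and let $O$ be an orthogonal $n\times n$ matrix. Replacing $(Z,\Xi)$ by $(ZO,\Xi O)$ replaces $c$ by $O^\top c$ and leaves $J$ unchanged. Moreover, $\Xi O$ has the same law as $\Xi$.

Any two matrices $Z$ with the same $S$ differ by such an $O$. So the law of $J$ given $(Z,z,y)$ depends on $Z$ only through $S$. This proves the second claim, and shows that $Z$ and $J$ are independent given $S$. Taking $O$ with $ZO=Z$ shows that, given $(Z,J)$, the vector $\hat c$ is uniform subject to $Z\hat c=u$. ∎

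We next compare $Q_{u,S}$ with a product measure. For $|\theta|<1$, let $P_\theta$ be the law of the vector $g\in\mathbb R^n$ with entries

$$g_i=\theta\cdot z_i+\sqrt{1-|\theta|^2}\,\zeta_i ,$$

where the $\zeta_i$ are independent standard normals. Put $m_a=\mathbb E[z\mid y=a]$ and $\Gamma=\sum_a\pi_a\operatorname{Cov}(z\mid y=a)$, which is positive definite. Define

$$T=\frac1{\sqrt n}\sum_i(g_i-\theta\cdot m_{y_i})\,m_{y_i},\qquad w(g)=(\det\Gamma)^{-1/2}e^{-T^\top\Gamma^{-1}T/2}.$$

The weight $w$ is bounded and depends on $g$ only through its class sums.

**Lemma 2.2.2.** *Fix $\varepsilon>0$ and $C_0<\infty$, and put $\theta=u/\sqrt n$. Then $Q_{u,S}$ is within $o(1)$ in total variation of the image of the measure $wP_\theta$ under $g\mapsto g/|g|$. This holds uniformly over $|\theta|\le n^{-\varepsilon}$ and $\|\bar S\|\le C_0$, outside a set that $(u,S)$ hits with probability zero.*

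The proof is in Appendix A. It uses the classical method of tilting before conditioning (Diaconis and Freedman, 1988).

### 2.3. The Weights Cannot Be Small

The parameter $\theta=\hat z/(\sqrt n\,|c|)$ measures how much one weight says about one training signal. It is controlled by $|c|^2$, which is the factor by which ridgeless regression amplifies the variance of label noise.

**Lemma 2.3.1.** *For every sequence of covariances:*

1. *if $d<\infty$, then $|c|^{-2}=O_P((d-n+1)/n)$;*
2. *$|\hat z-z|=O_P(\sqrt{1+|c|^2})$, and hence $|u|=O_P(1+1/|c|)$.*

The first part is essentially the price of interpolation found by Muthukumar et al. (2020). Both parts are proved in Appendix C.

## 3. Train-Whitening, Ridgeless Regression, and Generalization

### 3.1. Every Model Can Be Simulated from Ridgeless Regression

Let $O$ be an independent, uniformly random orthogonal map of $\mathbb R^n$ that fixes the indicator vector of each class. The *scrambled weights* $Oc$ can be generated from $|c|$ and the ridgeless outputs alone.

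**Theorem 3.1.1.** *Suppose that $\sqrt n\,|c|^2\to\infty$ in probability. This holds for every covariance if $d^{2/3}\ll n\le d$. Then the total variation distance between the laws of*

$$(y,\ c,\ |e|)\qquad\text{and}\qquad(y,\ Oc,\ |e|)$$

*tends to zero. Thus, for any bounded loss, every train-whitened predictor is matched up to $o(1)$ by a randomized function of the ridgeless outputs, $|c|$ and $|e|$.*

*Proof.* The sufficient condition follows from Lemma 2.3.1(1). By Lemma 2.3.1(2), $n|\theta|^4=|u|^4/n\to0$ in probability. Also $\bar S=O_P(1)$. By Lemma 2.2.1, it suffices to show that $Q_{u,S}$ is asymptotically invariant under scrambling when $n|\theta|^4\to0$ and $\bar S$ is bounded.

Compare the law of $g_i$ with $N(\theta\cdot m_{y_i},1)$. Changing the noise variance from $1-|\theta|^2$ to $1$ costs $O(|\theta|^4)$ in squared Hellinger distance. Let $D=\theta\cdot(z_i-m_{y_i})$, and let $D'$ be an independent copy. Since $D$ is centered and sub-Gaussian with scale $O(|\theta|)$,

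$$\chi^2\big(\operatorname{law}(D+\zeta_i)\,\|\,N(0,1)\big)=\mathbb Ee^{DD'}-1=O(|\theta|^4).$$

Squared Hellinger distance is subadditive over independent coordinates. So $P_\theta$ is within $o(1)$ in total variation of

$$P'_\theta=N\big((\theta\cdot m_{y_i})_{i\le n},\,I\big).$$

The mean of $P'_\theta$ is constant on classes, and $w$ depends only on class sums. Hence $wP'_\theta$ is exactly invariant under scrambling. Since $w$ is bounded, Lemma 2.2.2 completes the proof. ∎

### 3.2. The Best Error for Parities Has an Exact Limit

Let $x\sim N(0,\Sigma)$. Let $z^{(1)},\dots,z^{(\ell)}$ be its standardized coordinates along $\ell$ orthogonal eigenvectors of $\Sigma$, and let

$$y=\operatorname{sign}\big(z^{(1)}\cdots z^{(\ell)}\big).$$

This is a halfspace for $\ell=1$ and XOR for $\ell=2$. Let $\mathcal E_n$ be the least misclassification probability of any train-whitened predictor. Write $\Phi$ for the normal distribution function and $\mathrm{He}_\ell$ for the monic Hermite polynomial. Put

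$$V_n=n^{1-1/\ell}|c|^2,\qquad \gamma_1^2=\frac{2}{\pi-2},\qquad \gamma_\ell^2=\ell!\,(2/\pi)^\ell\quad(\ell\ge2).$$

**Theorem 3.2.1.**

1. *If $\ell\ge2$ and $V_n\to\infty$ in probability, then $\mathcal E_n\to1/2$.*
2. *Let $\ell\ge1$. If $\hat z-z\to0$ and $V_n\to v\in[0,\infty]$ in probability, then*
$$\mathcal E_n\to\mathbb E\,\Phi\Big(-\gamma_\ell\,\big|z^{(1)}\cdots z^{(\ell)}\big|\,v^{-\ell/2}\Big). \tag{3}$$
*The rule $\operatorname{sign}\sum_iy_i\mathrm{He}_\ell(\sqrt n\,\hat c_i)$ attains this limit.*

*Proof.* Reflect every input along the first relevant eigenvector, and exchange the two halves of the training set. This preserves the law of the data. With $D=\operatorname{diag}(-1,1,\dots,1)$, it sends

$$(u,S,|c|,|e|,y)\quad\text{to}\quad(Du,DSD,|c|,|e|,-y).$$

Average the error of a predictor over the two configurations and apply Lemma 2.2.1. This gives

$$\mathcal E_n\ge\tfrac12\,\mathbb E\big[1-\mathrm{TV}(Q_{u,S},Q_{Du,DSD})\big]. \tag{4}$$

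Set

$$s=\gamma_\ell\sqrt n\prod_j\theta^{(j)}=\gamma_\ell\,V_n^{-\ell/2}\prod_j\hat z^{(j)}.$$

Appendix B.1 proves two facts, uniformly when $\sqrt n|\theta|^\ell$ and $\bar S$ are bounded:

- The distance in (4) is at most $2\Phi(|s|)-1+o(1)$.
- Under $Q_{u,S}$, the stated rule outputs $+1$ with probability $\Phi(s)+o(1)$.

In part 1, Lemma 2.3.1(2) gives $\sqrt n|\theta|^\ell\to0$ in probability. So $s\to0$ and $\mathcal E_n\to1/2$.

In part 2 with $v>0$, we have $\sqrt n|\theta|^\ell=O_P(1)$ and $s-\gamma_\ell v^{-\ell/2}\prod_jz^{(j)}\to0$. The first fact gives the lower bound in (3), and the second gives the upper bound. When $v=0$ only the upper bound needs proof, and it is given in Appendix B.2. ∎

#### 3.2.1. Finite-dimensional inputs

The *spiked example* has variance $1$ in the $\ell$ relevant directions and $1/d$ in all others.

**Corollary 3.2.2.** *For every covariance, $\mathcal E_n\to1/2$ if $\ell\ge2$ and $d^{\ell/(2\ell-1)}\ll n\le d$, or if $\ell=1$ and $n=d$. In the spiked example:*

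- *if $\ell\ge2$ and $n/d^{\ell/(2\ell-1)}\to b\in[0,\infty)$, then*
$$\mathcal E_n\to\mathbb E\,\Phi\big(-\gamma_\ell|z^{(1)}\cdots z^{(\ell)}|\,b^{1/2-\ell}\big);$$
- *if $\ell=1$ and $n/d\to\delta<1$, then*
$$\mathcal E_n\to\frac1\pi\arctan\sqrt{\Big(\frac\pi2-1\Big)\frac{\delta}{1-\delta}}.$$

*Proof.* In the first two cases Lemma 2.3.1(1) gives $V_n\to\infty$. When $n=d$ we also have $\hat z=z$.

For the spiked example, Appendix C.2 gives $\hat z-z\to0$ and

$$|c|=(1+o_P(1))\sqrt{n/(d-n)}+O_P(n^{-1/2}).$$

Hence $v=b^{2-1/\ell}$ for $\ell\ge2$, and $v=\delta/(1-\delta)$ for $\ell=1$. Apply (3), using $\mathbb E\,\Phi(-t|z^{(1)}|)=\pi^{-1}\arctan(1/t)$. ∎

Both curves increase from $0$ to $1/2$. On unwhitened data the optimal error cannot increase with $n$, because a learner can ignore examples. Here the examples have already been mixed by the whitening transform.

The case $\ell=2$ also shows that the exponent in Theorem 3.1.1 is sharp. In the spiked example, the conclusion of that theorem fails whenever $1\ll n=O(d^{2/3})$ (Appendix B.3).

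#### 3.2.2. Infinite-dimensional inputs

**Corollary 3.2.3.** *Fix the indices of the relevant principal components.*

1. *Suppose $\Sigma$ has eigenvalues $j^{-\alpha}$ with $\alpha>1$, and $n\ll d\le\infty$. Then $\mathcal E_n\to1/2$ for $\ell\ge2$. For $\ell=1$,*
$$\mathcal E_n\to\frac1\pi\arctan\sqrt{\Big(\frac\pi2-1\Big)(\alpha-1)}.$$
2. *For every fixed $\Sigma$ of infinite rank and finite trace, and every $\ell\ge2$, we have $\limsup_n\mathcal E_n=1/2$.*

*Proof.* In the first case, Appendix C.3 gives $|c|^2\to\alpha-1$ and $\hat z-z\to0$. In the second, Appendix C.4 gives a subsequence along which $|c|^2\ge(\log n)^{-4}$ with probability tending to one. Apply Theorem 3.2.1. ∎

The same estimates show that Theorem 3.1.1 applies to power-law spectra, and along a subsequence to every fixed spectrum. The noise amplification $\alpha-1$ was identified by Mallinar et al. (2022). What is new here is that it limits every predictor.

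### 3.3. A Two-Layer Network Separates Whitened from Unwhitened Data

Consider the network $f(x)=\sum_{m=1}^p b_m\mathrm{He}_\ell(W_m\cdot x)$, initialized with $W_m\sim N(0,I)$ and $b_m=0$. Take one gradient step on the squared loss, let $p\to\infty$, and predict with the sign of $f$.

**Proposition 3.3.1.** *Suppose $\operatorname{tr}\Sigma$ is bounded above and the $\ell$ relevant eigenvalues are bounded below. On unwhitened data, the error of this network tends to $0$ as $n\to\infty$, whatever the dimension. On train-whitened data it predicts $\operatorname{sign}\sum_iy_ic_i^\ell$. Under the hypotheses of Theorem 3.2.1(2), it attains (3) if $\ell\le2$ or $v=0$.*

The proof is in Appendix B.4. The trace and eigenvalue conditions hold in the spiked example and throughout Corollary 3.2.3.

### 3.4. Summary of the Thresholds

In the spiked example the unwhitened network learns all of the following tasks for any $n\gg1$. After train-whitening the picture is different.

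| Task | The network has vanishing error | Every predictor is at chance |
|---|---|---|
| Halfspace | $1\ll n\ll d$ | $n=d$ |
| XOR | $1\ll n\ll d^{2/3}$ | $d^{2/3}\ll n\le d$ |
| Parity of order $\ell\ge2$ | $1\ll n\ll d^{\ell/(2\ell-1)}$ | $d^{\ell/(2\ell-1)}\ll n\le d$ |

The last column holds for every covariance. So train-whitening can cost asymptotically nothing, and it can remove all generalization, on the same distribution at different sample sizes.

## 4. Discussion

**Can a better model undo train-whitening?** Not within the class studied here. Early stopping, depth and regularization of the network all produce train-whitened predictors. A remedy has to leave the class, for instance by regularizing the transform or by using a convolutional first layer. Wadia et al. (2021) discuss both options.

**Limitations and open directions.** Our results are asymptotic. They assume exact whitening, fixed class counts, a signal of fixed dimension and a Gaussian background. The predictor handles one test point at a time and is not trained on held-out data. We do not claim that the Gaussian formulas carry over to the features of a particular kernel. It remains open whether Theorem 3.1.1 holds for labels that depend on all input coordinates, and what replaces it when $n>d$.

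## A. Comparison with a Product Measure

We prove Lemma 2.2.2. It suffices to treat an arbitrary sequence $(u,S)$ satisfying its hypotheses.

Round $u/\sqrt n$ to the grid $n^{-2}\mathbb Z^k$ and call the result $\theta$. This changes $wP_\theta$ by $o(1)$ in total variation and leaves only countably many values of $\theta$. Put $\sigma^2=1-|\theta|^2$ and $\hat g=g/|g|$. Write $\varphi_B$ for the $N(0,B)$ density, and treat symmetric matrices as vectors. Unless stated otherwise, probabilities refer to the pair $(Z,g)$ that defines $P_\theta$.

**Step 1: Bayes' rule.** Replacing $(Z,\zeta)$ by $(ZO,O^\top\zeta)$ replaces $g$ by $O^\top g$. The proof of Lemma 2.2.1 therefore shows that $\hat g$ has law $Q_{u,S}$ given $S$ and $Z\hat g=u$. Hence $Q_{u,S}$ is the law of $\hat g$ under $LP_\theta$, where

$$L(g)=\frac{p(u,\bar S\mid g)}{p(u,\bar S)}$$

and $p$ denotes densities of $(Z\hat g,\bar S)$. We must show that $\mathbb E|L-w|\to0$.

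For each grid point, this identity and the density formulas below hold for almost every $(u,S)$. The actual pair $(u,S)$ avoids the countably many exceptional sets almost surely, because it has a density. Indeed, if the signals are Gaussian then $c$ is a nondegenerate Gaussian vector given the training data. Our model is absolutely continuous with respect to that one.

**Step 2: a local limit theorem.** Put $t_i=\sqrt n\,\hat g_i$. With probability tending to one:

- $\max_i|g_i|\le\log n$ and $|g|^2/n=1+o(1)$;
- the class averages of $t_i$ and $t_i^2$ are $o(1)$ and $1+o(1)$;
- at least $n/4$ indices are *good*, meaning that $1/2\le|t_i|\le2$.

Condition on such a $g$. The $z_i$ are independent, with densities proportional to

$$p_{y_i}(z)\exp\big\{(g_i\,\theta\cdot z-(\theta\cdot z)^2/2)/\sigma^2\big\}.$$

Since $|\theta|\log n\to0$, these densities converge to $p_{y_i}$ in $L^1$, uniformly in $i$. They are bounded by $C'e^{-|z|^2/C'}$, so their moments converge uniformly as well.

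Let $\psi_i$ be the conditional characteristic function of $(z_i,z_iz_i^\top)$. We claim that, for some constants $C_1,c_0>0$,

$$\int|\psi_i|^{2(k+2)}\le C_1,\qquad |\psi_i(\omega)|\le e^{-c_0\min(|\omega|^2,1)}. \tag{5}$$

For the first bound, consider the sum of $k+2$ independent copies of $(z_i,z_iz_i^\top)$. Its law is dominated by a constant multiple of the corresponding law for Gaussian $z_i$. In the Gaussian case, the sample sum and the centered scatter matrix are independent, and the latter is Wishart with $k+1$ degrees of freedom. Both have bounded densities. So the sum has a bounded density, and Plancherel's theorem gives the first bound.

Near zero, the second bound follows from Taylor's theorem. Here we use that $(z,zz^\top)$ has nonsingular covariance under $p_a$, because $z$ has a density. Away from zero, the characteristic function under $p_a$ is bounded away from one in modulus, by the Riemann–Lebesgue lemma applied to the $(k+2)$-fold sum. The functions $\psi_i$ converge to it uniformly. This proves (5).

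At $\omega=(\omega',\omega'')$, the conditional characteristic function of $(Z\hat g,\bar S)$ has modulus

$$\prod_i\big|\psi_i(t_i\omega'/\sqrt n,\ \omega''/\sqrt n)\big|.$$

For $|\omega|\le\sqrt n$, the good indices bound this by $e^{-c_1|\omega|^2}$. Its integral over $|\omega|>\sqrt n$ is at most $n^{O(1)}e^{-c_1n}$. To see this, apply Hölder's inequality to $2(k+2)$ good factors and the second bound in (5) to the remaining good factors.

The conditional covariance of $Z\hat g$ tends to $\Gamma$. That of $\bar S$ tends to the nonsingular matrix $\Omega=\sum_a\pi_a\operatorname{Cov}(zz^\top\mid y=a)$. The cross covariance tends to zero, because the class averages of $t_i$ do. Since $\max_i|\hat g_i|\to0$, Lyapunov's theorem gives pointwise convergence of the centered characteristic function. By Fourier inversion and dominated convergence, the density of $(Z\hat g,\bar S)$, centered at its conditional mean, converges uniformly to $\varphi_\Gamma\otimes\varphi_\Omega$.

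The same argument, without the conditioning or the first component, shows that the density $p(\bar S)$ converges uniformly to $\varphi_\Omega$.

**Step 3: the conditional means.** The differences $\mathbb E[z_i\mid g_i]-m_{y_i}$ tend to zero in probability and have bounded moments of all orders. So they tend to zero in $L^4$. The summands below are independent, and $\sum_i\mathbb Eg_iz_i=n\theta$. A variance bound therefore gives

$$\sum_ig_i\,\mathbb E[z_i\mid g_i]=n\theta+\sqrt n\,T+o_P(\sqrt n).$$

In the same way, $\mathbb E[\bar S\mid g]=o_P(1)$. Since $\mathbb E|g|^2=n$, we have $|g|=\sqrt n+O_P(1)$. Thus

$$\mathbb E[Z\hat g\mid g]=\sqrt n\,\theta+T+O_P(|\theta|)+o_P(1)=u+T+o_P(1).$$

Step 2 now yields

$$p(u,\bar S\mid g)=\varphi_\Gamma(T)\,\varphi_\Omega(\bar S)+o_P(1). \tag{6}$$

**Step 4: the normalizer.** Given $Z$, the vector $h=Zg$ has law $N(S\theta,\sigma^2S)$. Also $|g|^2=h^\top S^{-1}h+r^2$, where $r^2\sim\sigma^2\chi^2_{n-k}$ is independent of $h$. Put $q=u^\top S^{-1}u$. Given $r$, the equation $h/|g|=u$ has the solution $h=ru/\sqrt{1-q}$, with Jacobian $r^k(1-q)^{-k/2-1}$. Hence

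$$p(u\mid S)=(1-q)^{-k/2-1}\,\mathbb E\Big[r^k\,\varphi_{\sigma^2S}\Big(\frac{ru}{\sqrt{1-q}}-S\theta\Big)\Big].$$

We have $q=|\theta|^2+O(n^{-1/2})$, so $r/\sqrt{1-q}=\sqrt n+O_P(1)$. Also $S\theta=n\theta+o(\sqrt n)$ and $|u|=o(\sqrt n)$. The argument of $\varphi$ is therefore $o_P(\sqrt n)$. The variables $(r/\sqrt n)^k$ are uniformly integrable, so $p(u\mid S)\to(2\pi)^{-k/2}$.

**Step 5: conclusion.** Since $\bar S$ is bounded, $\varphi_\Omega(\bar S)$ is bounded below. Steps 2 and 4 together with (6) give $L=w+o_P(1)$.

By the central limit theorem, $T\Rightarrow N(0,H)$ with $H=\sum_a\pi_am_am_a^\top=I-\Gamma$. Hence

$$\mathbb Ew\to(2\pi)^{k/2}\varphi_{\Gamma+H}(0)=1.$$

Finally, $\mathbb EL=1$ and $w$ is bounded, so

$$\mathbb E|L-w|=2\,\mathbb E(w-L)_++1-\mathbb Ew\to0.\qquad∎$$

## B. Parities

### B.1. The Limiting Testing Problem

We prove the two facts used in Theorem 3.2.1. By passing to subsequences, we may assume that $s$ converges. Lemma 2.2.2 applies because $\theta=O(n^{-1/(2\ell)})$. Passing from $g$ to $g/|g|$ cannot increase total variation, so it suffices to study $wP_\theta$. Replacing $\theta$ by $D\theta$ replaces $s$ by $-s$. Put $\rho=\sqrt{2/\pi}$.

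*The case $\ell=1$.* Here $m_{\pm}=\pm\rho$ and $\Gamma=1-\rho^2$. As in the proof of Theorem 3.1.1, we may replace $P_\theta$ by $P'_\theta$. Under $P'_\theta$, the statistic $G=n^{-1/2}\sum_iy_ig_i$ has law $N(\rho u,1)$, and $T=\rho(G-\rho u)$.

Multiplying by $w$ changes the law of $G$ to $N(\rho u,1-\rho^2)$. The component of $g$ orthogonal to the label vector remains an independent standard Gaussian. So the problem is exactly that of testing $N(s,1)$ against $N(-s,1)$, with $s=\rho u/\sqrt{1-\rho^2}=\gamma_1u$. Both facts follow.

*The case $\ell\ge2$.* Now $m_\pm=0$ and $w=1$. We use a Hermite expansion, as in the theory of generative exponents (Damian et al., 2024).

Relative to $N(0,1)$, the density of $g_i$ is $1+y_if(g_i)$, where

$$f(t)=\mathbb E[\,y\mid\theta\cdot z+\sigma\zeta=t\,],\qquad z\sim N(0,I).$$

Let $h_j=\mathrm{He}_j/\sqrt{j!}$. The coefficient of $h_j$ in $f$ is $|\theta|^j\,\mathbb E[y\,h_j(\theta\cdot z/|\theta|)]$.

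A monomial is correlated with $y$ only if it is odd in every $z^{(j)}$. So the coefficients with $j<\ell$ vanish, and the coefficient with $j=\ell$ is

$$\sqrt{\ell!}\,\rho^\ell\prod_j\theta^{(j)}=s/\sqrt n.$$

By Bessel's inequality, the squares of the later coefficients sum to at most $|\theta|^{2\ell+2}=o(1/n)$. Hence $\sqrt nf-sh_\ell\to0$ in $L^2$.

Let $\Delta=n^{-1/2}\sum_iy_ih_\ell(g_i)$. Under $N(0,I_n)$ we have $\Delta\Rightarrow N(0,1)$ and

$$\sum_iy_if(g_i)=s\Delta+o_P(1),\qquad \sum_if(g_i)^2=s^2+o_P(1),\qquad \max_i|f(g_i)|=o_P(1).$$

The likelihood ratio $L_\theta$ of $P_\theta$ therefore satisfies

$$\log L_\theta=s\Delta-s^2/2+o_P(1).$$

Its limit in law has mean one, so the likelihood ratios are uniformly integrable. It follows that

$$\mathrm{TV}(P_\theta,P_{D\theta})=1-\mathbb E\min(L_\theta,L_{D\theta})=2\Phi(|s|)-1+o(1).$$

It also follows that $P_\theta$ is contiguous to $N(0,I_n)$, and that $\Delta-s\Rightarrow N(0,1)$ under $P_\theta$. This is Le Cam's third lemma (van der Vaart, 1998, Chapter 6).

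It remains to replace $g$ by $\sqrt n\,\hat g=(1+O_P(n^{-1/2}))g$. The labels are balanced, so $n^{-1/2}\sum_iy_ig_i^j=O_P(1)$ under $N(0,I_n)$ for each $j$. The replacement thus changes $\Delta$ by $o_P(1)$. By contiguity the same holds under $P_\theta$. ∎

### B.2. Vanishing Error When $v=0$

Let $\Pi$ project onto the kernel of $Z$, and let $\zeta$ be an independent standard Gaussian vector. By the proof of Lemma 2.2.1, we may write

$$\hat c=Z^\top S^{-1}u+\sqrt{1-u^\top S^{-1}u}\;\frac{\Pi\zeta}{|\Pi\zeta|}.$$

Since $\Pi\zeta=\zeta-Z^\top S^{-1}Z\zeta$, this takes the form

$$\sqrt n\,\hat c_i=\vartheta\cdot z_i+\tau\zeta_i,\qquad \tau=O_P(1),\qquad\vartheta=S^{-1}(\sqrt n\,u-\tau Z\zeta)=\theta+O_P(n^{-1/2}). \tag{7}$$

Here we used $|\theta|\le\|Z\|/\sqrt n=O_P(1)$.

Let $p$ be any monic polynomial of degree $\ell$. Then $n^{-1}\sum_iy_ip(\vartheta\cdot z_i+\tau\zeta_i)$ is a polynomial in $(\vartheta,\tau)$. Its coefficients are averages, each within $O_P(n^{-1/2})$ of its mean. Only the monomial $\prod_j z^{(j)}$ is correlated with $y$, so

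$$\frac1n\sum_iy_i\,p(\sqrt n\,\hat c_i)=\ell!\,\rho^\ell\prod_j\vartheta^{(j)}+O_P(n^{-1/2}).$$

When $v=0$ and $\hat z-z\to0$, each $|\theta^{(j)}|\,n^{1/(2\ell)}$ tends to infinity in probability. The first term then dominates, and its sign is $y$ with probability tending to one. ∎

### B.3. The Exponent $2/3$ Is Sharp

Take $\ell=2$ in the spiked example with $n=O(d^{2/3})$. The labels are balanced, so the optimal rule is $\operatorname{sign}\sum_iy_ic_i^2$. By Corollary 3.2.2 its error is bounded away from $1/2$. We show that the same rule applied to $Oc$ is at chance.

Let $\bar c$ be the projection of $\hat c$ on the class indicators. The class means of $z$ vanish, so (7) gives $|\bar c|^2=O_P(1/n)$. We have $O\hat c=\bar c+\sqrt{1-|\bar c|^2}\,\omega$, where $\omega$ is an independent uniform unit vector with zero class sums. Hence

$$\sum_iy_i(O\hat c)_i^2=O_P(1/n)+(1-|\bar c|^2)\sum_iy_i\omega_i^2.$$

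The variable $\sqrt n\sum_iy_i\omega_i^2$ is independent of $y$ and converges to a centered, nondegenerate normal law. So the error tends to $1/2$, and the two laws in Theorem 3.1.1 remain a positive distance apart. ∎

### B.4. The Two-Layer Network

We prove Proposition 3.3.1. The first gradient step leaves $W$ unchanged, because the readout weights are zero. As $p\to\infty$, the prediction tends to the sign of $\sum_iy_i\mathcal K(x_i,x)$, where

$$\mathcal K(x',x)=\mathbb E\big[\mathrm{He}_\ell(W_1\cdot x')\,\mathrm{He}_\ell(W_1\cdot x)\big].$$

By Wick's formula, $\mathcal K$ is a polynomial in $x'\cdot x$, $|x'|^2$ and $|x|^2$. It has degree $\ell$ in $x'\cdot x$, with leading term $\ell!\,(x'\cdot x)^\ell$.

On unwhitened data, only this leading term can be odd in every relevant coordinate of $x'$. Writing $\lambda^{(j)}$ for the relevant eigenvalues, we obtain

$$\frac1n\sum_iy_i\mathcal K(x_i,x)=(\ell!)^2\rho^\ell\prod_j\lambda^{(j)}z^{(j)}+O_P(n^{-1/2}).$$

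The error term is uniform in $d$, because $\operatorname{tr}\Sigma$ controls all moments of $|x|$. This proves the first claim.

If $|x'|=1$, then $\mathrm{He}_\ell(W_1\cdot x')$ is orthogonal to all polynomials of lower degree. So $\mathcal K(x',x)=\ell!\,(x'\cdot x)^\ell$. By (2), the train-whitened prediction is $\operatorname{sign}\sum_iy_ic_i^\ell$. For $\ell\le2$ this is the optimal rule. For $v=0$, apply Appendix B.2 with $p(t)=t^\ell$. ∎

## C. The Size of the Interpolation Weights

All claims in this appendix are statements in probability about $(|c|,|e|,\hat z,z)$. It suffices to prove them when all signals are independent $N(0,I_k)$ vectors, so that all inputs are independent $N(0,\Sigma)$ vectors.

To justify this, recall from Lemma 2.2.1 that the two models have the same conditional law given $(S,z)$. By Step 2 of Appendix A, $\bar S$ converges in total variation to a nondegenerate Gaussian law in each model. The test signal $z$ is independent of $S$ and has a fixed density. So events whose probability vanishes in the Gaussian model also have vanishing probability in ours.

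We use two standard estimates.

- For $m\ge N$, the singular values of a standard Gaussian $m\times N$ matrix lie within $\sqrt N+t$ of $\sqrt m$, with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001).
- For a standard Gaussian vector $\zeta$, the Hanson–Wright inequality gives $\Pr(|\zeta^\top B\zeta-\operatorname{tr}B|>t)\le2\exp\{-c_0\min(t^2/\|B\|_F^2,\ t/\|B\|)\}$ (Vershynin, 2018).

Put $N=n+1$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$. The Gram matrix of the training and test inputs is

$$K=\sum_j\lambda_j\eta_j\eta_j^\top,$$

with independent $\eta_j\sim N(0,I_N)$. Write $K_j=K-\lambda_j\eta_j\eta_j^\top$.

If $n<d$, let $R=K^{-1}$. By block inversion, the last column of $R$ is $(-c,1)/|e|^2$. The law of $K$ is rotation invariant. So for an independent uniform unit vector $\omega$ we have, jointly in law,

$$|e|^{-2}=\omega^\top R\omega,\qquad 1+|c|^2=\frac{\omega^\top R^2\omega}{(\omega^\top R\omega)^2}. \tag{8}$$

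### C.1. Proof of Lemma 2.3.1

*Part 1.* Write $X=\Sigma^{1/2}G$. Given $X$, the vector $c$ is centered Gaussian with covariance $BB^\top$, where $B=X^+\Sigma^{1/2}$. Since $BG=I$, we have $BGG^+=G^+$. Therefore $BB^\top\succeq(G^\top G)^{-1}$.

It follows that $|c|^2$ stochastically dominates $\zeta^\top(G^\top G)^{-1}\zeta$. This variable is distributed as $\chi^2_n/\chi^2_{d-n+1}$, with independent numerator and denominator, which proves the claim.

*Part 2.* Fix one coordinate of the signal. Its values on the $N$ inputs form a vector $\nu=\sum_{j\ge0}\beta_j\eta_j$ with $\sum_j\beta_j^2=1$. Here $\eta_0$ is a standard Gaussian vector independent of the inputs, and we set $\lambda_0=0$.

If $n=d$, then $x=Xc$ and only $\eta_0$ contributes to $z-\hat z$. Its contribution is conditionally Gaussian with variance at most $1+|c|^2$, as required.

Suppose $n<d$. By rotation invariance, this coordinate of $|z-\hat z|/\sqrt{1+|c|^2}$ has the law of

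$$|\nu^\top R\zeta|\,/\,|R\zeta|,$$

where $\zeta$ is an independent standard Gaussian vector. The numerator is $O_P(|R\nu|)$. For the denominator, an exponential Markov bound gives

$$\Pr\big(|R\zeta|^2\le\varepsilon\operatorname{tr}R^2\big)\le e^{1/2}(1+1/\varepsilon)^{-1/2}\le2\sqrt\varepsilon.$$

It therefore suffices to show that $\mathbb E[|R\nu|^2/\operatorname{tr}R^2]\le1$.

Put $t=\lambda_j\eta_j^\top K_j^{-1}\eta_j$. Then $R\eta_j=K_j^{-1}\eta_j/(1+t)$. Also $K\preceq(1+t)K_j$, so $\operatorname{tr}R^2\ge(1+t)^{-2}\operatorname{tr}K_j^{-2}$ by monotonicity of eigenvalues. Hence

$$\mathbb E\frac{|R\eta_j|^2}{\operatorname{tr}R^2}\le\mathbb E\frac{\eta_j^\top K_j^{-2}\eta_j}{\operatorname{tr}K_j^{-2}}=1.$$

If $K_j$ is singular, first add $\varepsilon I$ to both matrices and then use Fatou's lemma.

The cross terms in $|R\nu|^2/\operatorname{tr}R^2$ have mean zero, by the symmetry $\eta_j\mapsto-\eta_j$. Summing over $j$ finishes the proof, with Fatou's lemma again if $d=\infty$. ∎

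### C.2. The Spiked Example

Suppose $n/d\to\delta<1$. Let $B=\Xi^\top\Xi$, and let $c^0=B^{-1}\Xi^\top\xi$ be the weights computed from the background alone. With probability tending to one, the eigenvalues of $B$ are bounded above and below by positive constants. Moreover,

$$|c^0|^2\sim\chi^2_n/\chi^2_{d-\ell-n+1},\qquad\text{so}\qquad |c^0|^2=(1+o_P(1))\frac{n}{d-n}.$$

The Woodbury identity gives

$$z-\hat z=(I+ZB^{-1}Z^\top)^{-1}(z-Zc^0),\qquad c=c^0+B^{-1}Z^\top(z-\hat z).$$

Since $c^0$ is independent of $Z$, we have $Zc^0=O_P(1)$. The singular values of $Z$ are of order $\sqrt n$. Thus $z-\hat z=O_P(1/n)$ and $|c-c^0|=O_P(n^{-1/2})$. ∎

### C.3. Power-Law Spectra

This is a standard resolvent calculation, included for completeness. Put $\mu=N^{1-\alpha}$. The bounds below hold with probability tending to one.

Split the first $4N$ vectors $\eta_j$ into two blocks of size $2N$. Deleting one vector leaves one block intact, so $K_j\succeq c_0\mu I$ for all $j$.

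By Chebyshev's inequality, the terms of $K$ with $j>N/2$ have total trace at most $CN\mu$. The other terms have rank at most $N/2$. So at least $N/4$ eigenvalues of $K$ are at most $4C\mu$. Therefore

$$t_p:=\operatorname{tr}R^p\asymp N\mu^{-p},\qquad p=1,2.$$

Let $q_{j,p}=\eta_j^\top K_j^{-p}\eta_j$. By interlacing, $|\operatorname{tr}K_j^{-p}-t_p|=O(\mu^{-p})$. Apply Hanson–Wright with deviation $N^{2/3}\mu^{-p}$ and take a union bound. This gives $q_{j,p}=(1+o_P(1))t_p$, uniformly over $j\le\min(d,N^2)$.

Expanding $\operatorname{tr}(RK)$ and $\operatorname{tr}(R^2K)$ by the Sherman–Morrison formula gives

$$N=\sum_j\frac{\lambda_jq_{j,1}}{1+\lambda_jq_{j,1}},\qquad t_1=\sum_j\frac{\lambda_jq_{j,2}}{(1+\lambda_jq_{j,1})^2}.$$

Since $\sum_{j>N^2}\lambda_j|\eta_j|^2=O_P(N\mu^2)$, the terms with $j>N^2$ contribute $o_P(N)$ and $o_P(t_1)$ respectively. The remaining terms are Riemann sums at scale $t_1^{1/\alpha}\asymp N\ll\min(d,N^2)$. Up to factors $1+o_P(1)$,

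$$N=t_1^{1/\alpha}\int_0^\infty\frac{dr}{1+r^\alpha},\qquad t_1=\frac{t_2}{t_1}\,t_1^{1/\alpha}\int_0^\infty\frac{r^\alpha\,dr}{(1+r^\alpha)^2}.$$

Integration by parts shows that the first integral is $\alpha$ times the second. So $Nt_2/t_1^2\to\alpha$.

Because $\|R^p\|=O(t_p/N)$, we have $\omega^\top R^p\omega=(1+o_P(1))t_p/N$. Then (8) gives $|c|^2\to\alpha-1$ and $|e|\to0$. Finally, if the signal consists of fixed principal components, then $\sqrt{\lambda^{(j)}}\,|z^{(j)}-\hat z^{(j)}|\le|e|\to0$. ∎

### C.4. Arbitrary Spectra of Infinite Rank

Let $\Lambda_j=\sum_{i\ge j}\lambda_i$. Since $\prod_j(1-\lambda_j/\Lambda_j)=0$ and every factor is positive, the series $\sum_j\lambda_j/\Lambda_j$ diverges. So

$$\lambda_j\ge\frac{\Lambda_j}{j\log^2j}$$

for infinitely many $j$. For these $j$, choose an admissible sample size $n\sim j\log^3j$.

With probability tending to one, the largest $j$ eigenvalues of $K$ are at least $N\lambda_j/2\ge\frac14\Lambda_j\log j$. The terms of $K$ with index above $j$ have total trace $O_P(N\Lambda_j)$. So at least $N/2$ eigenvalues of $K$ are $O_P(\Lambda_j)$.

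Put $r=\omega^\top R\omega$. It follows that $1/r=O_P(\Lambda_j)$, and that $R$ has norm $o_P(r)$ on the top $j$ eigenspace of $K$. The squared projection of $\omega$ on that space is $(1+o_P(1))j/N$. By (8), in law,

$$|c|^2=\frac{|R\omega-r\omega|^2}{r^2}\ge(1-o_P(1))\frac jN .$$

The right side exceeds $(\log n)^{-4}$ with probability tending to one. ∎
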